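# The memory cost of data assimilation in quantum and classical devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory required for sequential data assimilation is determined in the limit of frequent observations. A measure-preserving flow is observed through $p$ square-integrable sensors in additive white noise, sampled $N$ times over a fixed interval. The final noise-free sensor values are to be estimated in mean square. For every such system and every tolerance, a quantum system of fixed finite dimension, driven by the data without postselection, is shown to come within that tolerance of the Bayesian error for all large $N$. Classical filters, even randomized and time-dependent ones, obey a staircase law. When their number of states $D$ satisfies $N^{j/2}\ll D\ll N^{(j+1)/2}$, their optimal error converges to that of an observer with unlimited memory who reads only $j$ adaptively chosen linear combinations of the sensors at a time. If the sensors have nonsingular covariance, all $p$ steps are strict. A sufficiently small fixed tolerance then costs $\frac p2\log_2N+O(1)$ bits, against $O(1)$ qubits. For harmonic oscillators in equilibrium with every coordinate observed, the optimal quantum and classical excess errors in dimension $D$ are $D^{-2/p}$ and $\min(1,ND^{-2/p})$, up to a factor $O(\log D)$.

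## I. Introduction

A sequential data assimilation scheme, or filter, estimates the state of a dynamical system from a stream of partial and noisy observations [1]. Each observation updates an internal state and is then discarded. The Bayesian filter uses a probability measure as its internal state, whereas a device has to manage with finite memory.

Giannakis [2] proposed using a density matrix instead. In his quantum mechanical data assimilation (QMDA) scheme, the Koopman operator generates the forecast step, and the von Neumann collapse is the analysis step. The scheme has since been extended, with quantum hardware as one motivation [3, 4]. Its analysis step, however, is not a physical evolution. A measured quantum system produces its own outcome, while a filter must impose the outcome recorded by the sensors. The direct way to do so is postselection, whose cost amplitude amplification reduces only to the inverse square root of the probability of the record [5]. Two questions therefore remain. Can a finite quantum system assimilate data through its own evolution? Can it outperform every classical device with the same number of states?

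We answer both questions affirmatively for frequent observations in white noise. Replacing the collapse by a unitary rotation gives nearly Bayesian filters whose dimension is independent of the sampling rate. Our main result concerns the classical side. It locates, up to constant factors, every number of states at which the achievable accuracy changes, and it identifies the limiting error between these thresholds. Neither result assumes linearity, mixing, or filter stability.

Some of the underlying ideas are known. Galvão and Hardy [6] used a rotating qubit to integrate a classical field. Aaronson and Drucker [7] used one to detect a small bias in a coin, for which a time-invariant classical machine needs a number of states inversely proportional to the bias, by the theorem of Hellman and Cover [8]. Our quantum construction builds on this device. For time-dependent machines, the closest results are due to Braverman, Garg, and Woodruff [9], who proved logarithmic memory bounds for the majority of random bits together with a direct-sum theorem, and to Braverman, Garg, and Zamir [10], who treated general biases. These determine the number of *bits* up to a constant factor. To our knowledge, neither the exact thresholds for several sensors nor the error between them has been found before, even for a constant signal. Quantum memory advantages are also known for modeling particular stochastic processes [11, 12] and for specially constructed streaming problems [13]. Quantum Kalman filtering is studied in a query model in [14].

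Section II defines the two classes of filters, and Section III demonstrates their basic difference on the circle. Sections IV and V give the quantum and classical results, and Section VI gives rates for harmonic oscillators. Sections VII and VIII contain a discussion and conclusions. The theorems are proved in Appendices A–D.

## II. Formulation of data assimilation with finite memory

Let $\Phi^t$ be a measurable, measure-preserving flow on a probability space $(M,\mu)$, whose Koopman group $U^tf=f\circ\Phi^t$ is strongly continuous on $L^2(\mu)$. The sensors are described by $h\in L^2(\mu;\mathbb R^p)$, and we put $h_t=U^th$. With $x\sim\mu$ and an independent standard Brownian motion $W$, the observation process and its samples at interval $\delta$ are

$$
Y_t=\int_0^th_u(x)\,du+W_t,\qquad
y_n=\frac{Y_{n\delta}-Y_{(n-1)\delta}}{\sqrt\delta}=\sqrt\delta\,\bar h_n+w_n. \tag{1}
$$

Here $\bar h_n$ is the average of $h_t$ over the $n$th interval, and the $w_n$ are independent standard normal vectors.

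We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ for the $L^2$ norm of a random vector. The $r$th largest singular value of a matrix $G$ is $\sigma_r(G)$, which is zero if $r$ exceeds the rank. Note that

$$
\|Y_t-Y_u\|\le |t-u|\,\|h\|+\sqrt{p|t-u|}. \tag{2}
$$

The Bayesian error $\mathcal B(t)=\|h_t-\mathbb E[h_t\mid Y_{[0,t]}]\|^2$ is nonincreasing by stationarity. For any $T,\epsilon>0$, there are lags $0<t_1<\dots<t_I<T$ and a bounded Lipschitz function $\varphi$ with

$$
\|h_t-\varphi(Y_t-Y_{t-t_1},\dots,Y_t-Y_{t-t_I})\|^2\le\mathcal B(T)+\epsilon\qquad(t\ge T). \tag{3}
$$

For $t=T$ this follows from martingale convergence and the density of bounded Lipschitz functions. Stationarity gives it for later times.

A *quantum filter of dimension $D$* is specified by three rules.

**F1)** Its state is a density matrix $\rho_n$ on $\mathbb C^D$, with $\rho_0$ fixed.

**F2)** On receiving $y_n$, the state becomes $\rho_n=\mathcal E_{n,y_n}(\rho_{n-1})$, where $\mathcal E_{n,y}$ is completely positive, trace preserving, and measurable in $y$.

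**F3)** Its estimate $\hat h\in\mathbb R^p$ is the outcome of one measurement on a single copy of the state.

A *classical filter with $D$ states* is the diagonal case. Its state $s_n\in\{1,\dots,D\}$ is drawn from an arbitrary Markov kernel $k_n(\cdot\mid s_{n-1},y_n)$. Its estimate is a function of the state, since randomizing the estimate cannot reduce mean square error. Both kinds of filter may use a clock and unlimited computation within a step.

Fix a horizon $T$ and, unless stated otherwise, let $\delta=T/N$. We denote by $\mathcal Q(D,N)$ and $\mathcal C(D,N)$ the infima of $\|\hat h-h_T\|^2$ over quantum and classical filters. Both are at least $\mathcal B(T)$. Table I summarizes the comparison.

**Table I.** Classical and quantum filters as $N\to\infty$, for fixed $T$ and sensors with nonsingular covariance. The last row holds up to a factor $O(\log D)$.

| | Classical | Quantum |
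|---|---|---|
| Analysis step | Markov kernel | Quantum channel |
| Dimension for a small fixed gain over the stationary mean | $\Theta(N^{1/2})$ | $O(1)$ |
| Dimension for a small fixed excess over $\mathcal B(T)$ | $\Theta(N^{p/2})$ | $O(1)$ |
| Excess error for the oscillators of Section VI | $\min(1,ND^{-2/p})$ | $D^{-2/p}$ |

## III. Demonstration on the circle

The circle example of [2] has a useful property: spans of Fourier modes are invariant under all rotations. The truncated Koopman operators therefore compose exactly, however small the angles. This gives an *accumulator* in which round-off errors do not build up.

**Lemma 1.** *Let $A>0$. A register of dimension $L$ can receive real numbers $u_1,\dots,u_n$ one at a time and return $\hat u\in[-A,A)$ congruent to $u+e$ modulo $2A$, where $u=\sum_i u_i$ and, given the inputs,*

$$
\mathbb Ee^2\le nA^2/L^2\quad\text{(classical)},\qquad
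\mathbb Ee^2\le3A^2/L^2\quad\text{(quantum)}.
$$

*In both cases,*

$$
|\hat u-u|\le3|e|+3|u|\,1_{\{|u|\ge A/2\}}. \tag{4}
$$

*Proof.* The classical register rounds each input randomly, without bias, to an adjacent multiple of $2A/L$, and adds modulo $2A$. Each rounding has variance at most $A^2/L^2$.

The quantum register is the span of $e^{il\vartheta}$, $1\le l\le L$, in $L^2(S^1)$. It starts in the standard sine state [15],

$$
\psi=\sum_lc_le^{il\vartheta},\qquad c_l=\sqrt{\frac2{L+1}}\,\sin\frac{\pi l}{L+1}.
$$

Let $H$ multiply the $l$th mode by $\pi l/A$. An input $v$ is processed by $e^{-ivH}$, so the final state is $\psi(\vartheta-\pi u/A)$. Measure the angle, using the compression of its spectral measure to the register. The outcome is $\pi u/A+\vartheta$ modulo $2\pi$, where $\vartheta\in[-\pi,\pi)$ has density $|\psi|^2$ relative to Haar measure. We have

$$
\mathbb E\cos\vartheta=\sum_lc_lc_{l+1}=\cos\frac\pi{L+1},\qquad
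\vartheta^2\le\frac{\pi^2}2(1-\cos\vartheta).
$$

Hence $e=A\vartheta/\pi$ satisfies $\mathbb Ee^2\le\pi^2A^2/(4L^2)$.

Finally, $\hat u=u+e$ when $|u|$ and $|e|$ are both less than $A/2$. Otherwise (4) follows from $|\hat u-u|\le A+|u|$. ∎

## IV. Quantum filters of bounded dimension

Our quantum filters do not use the clock permitted by F2. They have the form

$$
\rho_n=\big[(1-\gamma\delta)\,\mathrm{id}+\gamma\delta\,\mathcal M\big]
\Big(e^{-i\sqrt\delta\,y_n\cdot H}\rho_{n-1}e^{i\sqrt\delta\,y_n\cdot H}\Big), \tag{5}
$$

where $H=(H_1,\dots,H_p)$ consists of commuting Hermitian matrices, $\mathcal M$ is a fixed channel, and $\gamma$ is a rate. The data enter only through a Hamiltonian.

**Theorem 1.** *For every system of Section II and all $T,\epsilon>0$, there are a finite dimension $D$ and choices of $H$, $\mathcal M$, $\gamma$, initial state, and measurement with the following property. For every $\delta\le1/\gamma$ and every $n$ with $n\delta\ge T$, the filter (5) estimates $h_{n\delta}$ with mean square error at most $\mathcal B(T)+\epsilon$. In particular,*

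$$
\mathcal Q(D,N)\longrightarrow\mathcal B(T)\qquad\text{as }D,N\to\infty\text{ at any relative rate.}
$$

Since $\mathcal B$ decreases to a limit, a large $T$ gives one device that remains within $2\epsilon$ of the Bayesian error at all later sampling times. Its measurement reads only a classical part of the memory, and can be repeated at every step.

## V. The staircase law for classical filters

By Lemma 1, a classical filter with a large multiple of $N^{j/2}$ states can maintain $j$ accurate accumulators. This suggests comparing it with an observer who is limited in the number of signals it reads.

A *rank-$j$ observer* has unlimited memory and private randomness. Before step $n$, it chooses an orthogonal projection $P_n$ of rank $j$ on $\mathbb R^p$, using what it has seen so far. It then sees only $P_ny_n$. Let $\mathcal R_j(N)$ be the infimum of the mean square errors of such observers in estimating $h_T$.

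**Theorem 2.** *Consider any system of Section II, with $T$ fixed, and let $0\le j\le p$.*

*(i) The limit $\mathcal R_j=\lim_{N\to\infty}\mathcal R_j(N)$ exists. Moreover, $\mathcal R_0=\operatorname{tr}\operatorname{Cov}_\mu(h)$ and $\mathcal R_p=\mathcal B(T)$.*

*(ii) For every $\epsilon>0$ there are $c,C>0$ such that, for all sufficiently large $N$,*

$$
\begin{aligned}
D\ge CN^{j/2}\quad&\Longrightarrow\quad\mathcal C(D,N)\le\mathcal R_j+\epsilon,\\
D\le cN^{(j+1)/2}\quad&\Longrightarrow\quad\mathcal C(D,N)\ge\mathcal R_j-\epsilon.
\end{aligned}
$$

*(iii) If $\operatorname{Cov}_\mu(h)$ is nonsingular, then $\mathcal R_0>\mathcal R_1>\dots>\mathcal R_p$.*

Thus a filter with $o(\sqrt N)$ states asymptotically does no better than one that ignores the data. A filter with $N^{0.99}$ states does no better than the best one with $N^{0.51}$. A prescribed error strictly between $\mathcal R_j$ and $\mathcal R_{j-1}$ costs exactly $\frac j2\log_2N+O(1)$ bits, whereas Theorem 1 achieves it with a bounded number of qubits.

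The last step persists at arbitrarily long times if the Bayesian filter retains uncertainty in every sensor direction.

**Corollary.** *Suppose that*

$$
\inf_{t>0}\mathbb E\,\sigma_p\big(\operatorname{Cov}(h_t\mid Y_{[0,t]})\big)>0. \tag{6}
$$

*Then there is $c>0$ such that, for $\delta=T/N$ and every $n\ge N$, any classical filter with at most $cN^{p/2}$ states estimates $h_{n\delta}$ with mean square error at least $\mathcal B(n\delta)+c$.*

For one sensor, (6) says that the Bayesian error does not tend to zero.

## VI. Application to harmonic oscillators

Let $M=\mathbb R^p$ with the standard Gaussian measure, let $\Phi^t=e^{tJ}$ with $J^\top=-J$, and let $h(x)=x$. Then

$$
\bar h_n=O_nh_T,\qquad O_n=\frac1\delta\int_{(n-1)\delta}^{n\delta}e^{(t-T)J}\,dt.
$$

The posterior of a rank-$j$ observer is Gaussian, with precision matrix $I+\delta\sum_nO_n^\top P_nO_n$ of trace at most $p+jT$. Its covariance therefore has trace at least $p^2/(p+jT)$. Cycling through coordinate subspaces in the rotating frame attains this bound in the limit, so

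$$
\mathcal R_j=\frac{p^2}{p+jT}.
$$

For this system we can also determine the joint dependence on accuracy and sampling rate.

**Theorem 3.** *For the system above, with $N\ge T|J|$ and $D\ge2$,*

$$
\begin{aligned}
cD^{-2/p}&\le\mathcal Q(D,N)-\mathcal R_p(N)\le CD^{-2/p}\log D,\\
c\min(1,ND^{-2/p})&\le\mathcal C(D,N)-\mathcal R_p(N)\le C\min(1,ND^{-2/p}\log D),
\end{aligned}
$$

*where $c,C>0$ depend only on $p$ and $T$.*

The quantum lower bound holds even if the memory is prepared with the whole record in view. Sequential operation thus costs a quantum device at most a logarithmic factor. A classical device with $D\ge N^{p/2}$ pays a factor of the order of the number of observations.

## VII. Discussion

The classical bounds apply to every digital algorithm, including particle filters, ensemble Kalman filters, and QMDA simulated on a classical computer. They count only the states retained between observations. An ideal analog integrator escapes them by having infinitely many states. The quantum register also accepts arbitrarily small increments, but has only finitely many perfectly distinguishable states.

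The separation is unbounded, but logarithmic when expressed in bits. It concerns memory and not running time. It assumes ideal quantum operations, and it relies on white noise, which makes individual samples uninformative as $\delta\to0$. The noise-free observations used in [2] are outside its scope.

Some condition such as (6) is needed at long times. For a constant signal equal to $\pm1$, a filter with two states can achieve arbitrarily small error by waiting for extreme observations, as in [8].

## VIII. Conclusions

Under frequent observations in white noise, a finite quantum system can assimilate data from any of the flows considered here with nearly Bayesian accuracy, at a dimension independent of the sampling rate. On a fixed interval, a classical filter pays a factor $\sqrt N$ in states for each sensor direction that it follows, and intermediate amounts of memory give no asymptotic benefit.

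Three problems remain open: the limiting classical error when $D/N^{j/2}$ tends to a positive constant, the optimal dependence of the quantum dimension on accuracy for nonlinear systems, and the effect of decoherence.

## Appendix A: Construction of the quantum filter

*Proof of Theorem 1.* Choose $\varphi$ and the lags in (3), with $\epsilon/2$ in place of $\epsilon$. Put $b_i=\lceil\gamma t_i\rceil$ and $B=b_I$.

The device consists of $p$ quantum accumulators from Lemma 1, with generators $H_1,\dots,H_p$, and a classical list of $B$ vectors. The channel $\mathcal M$ reads and resets the accumulators, rounds each reading to a grid of spacing $2A/L$, appends the resulting vector to the list, and deletes the oldest entry. The total dimension is $L^{p(B+1)}$. The estimate is $\varphi(z_1,\dots,z_I)$, where $z_i$ is the sum of the latest $b_i$ entries.

Equation (5) amounts to applying $\mathcal M$ at random steps, called ticks, which occur independently with probability $\gamma\delta$ and independently of $Y$. Fix $t=n\delta\ge T$, and extend the ticks fictitiously to nonpositive times. The age $a_b$ of the $b$th most recent tick has mean $b/\gamma-\delta$ and variance at most $b/\gamma^2$. Hence $a_1\to0$ and $a_{b_i+1}\to t_i$ in probability as $\gamma\to\infty$, uniformly in $\delta\le1/\gamma$.

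In particular, $a_{B+1}<T$ with probability tending to one. On this event, $z_i$ equals $Y_{t-a_1}-Y_{t-a_{b_i+1}}$ plus $b_i$ reading errors. By (2), the first term differs from $Y_t-Y_{t-t_i}$ by an amount tending to zero in probability, uniformly in $t$ and $\delta$.

Fix a large $\gamma$. Using (2), choose $A$ so that all $B$ increments have norm less than $A/2$ with high probability. Then choose $L$ so that, by (4), the total reading error is small with high probability. Since $\varphi$ is bounded and Lipschitz, these choices make the estimate arbitrarily close in $L^2$ to the one in (3), uniformly in $t$ and $\delta$. ∎

## Appendix B: An inequality for finite-state processes

Let $\mathbb P_0$ be the law under which the $y_n$ are independent standard normal vectors. Consider a classical filter under $\mathbb P_0$ and arbitrary functions $V_n:\{1,\dots,D\}\to\mathbb R^K$. Put

$$
\Delta_n=V_n(s_n)-V_{n-1}(s_{n-1}),\qquad \tilde y=y\,1_{\{|y|\le R\}},
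$$

where $R>0$. Define three functions of $s=s_{n-1}$,

$$
q_n(s)=\mathbb P_0(s_{n-1}=s),\qquad
d_n(s)=\mathbb E_0[\Delta_n\mid s],\qquad
\tilde G_n(s)=\mathbb E_0[\Delta_n\tilde y_n^\top\mid s].
$$

They are evaluated at $s_{n-1}$ when the argument is omitted. The next lemma says that a sustained response to $r$ input directions requires states of small probability.

**Lemma 2.** *For every integer $r\ge1$, with norms taken under $\mathbb P_0$,*

$$
\sum_{n=1}^N\mathbb E_0\big[q_n^{1/r}\sigma_r(\tilde G_n)\big]
\le8R\sqrt K\Big(\|V_N(s_N)\|+\sum_{n=1}^N\|d_n\|\Big).
$$

The proof uses maximal covariance with a Gaussian vector as a potential. This functional also appears in martingale optimization [16, 17].

*Proof.* We may assume $r\le\min(K,p)$. Let $Z$ be standard normal in $\mathbb R^K$, and set

$$
\Psi_n=\sup\mathbb E[V_n(s_n)\cdot Z],
$$

where the supremum is over all couplings of $s_n$ and $Z$. Then $\Psi_0\ge0$ and $\Psi_N\le\sqrt K\|V_N(s_N)\|$.

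Take any coupling of $s_{n-1}$ and $Z$. Given $s_{n-1}=s$, let $\nu_s$ be the law of $Z$, and let $Z'$ be an independent sample from $\nu_s$. Define

$$
\phi_s(z)=\int\frac{\tilde G_n(s)^\top(z-z')}{|\tilde G_n(s)^\top(z-z')|}\,d\nu_s(z'),
$$

with $0/0=0$. Clearly $|\phi_s|\le1$. By antisymmetry,

$$
\int\phi_s\,d\nu_s=0,\qquad
\int z\cdot\tilde G_n(s)\phi_s(z)\,d\nu_s(z)
=\tfrac12\mathbb E\big[|\tilde G_n^\top(Z-Z')|\bigm|s\big].
$$

Given $s$, draw $(Z,y_n)$ with density $1+\phi_s(z)\cdot\tilde y/R$ relative to $\nu_s\otimes N(0,I_p)$. This density is nonnegative and preserves both marginals. Drawing $s_n$ from $k_n(\cdot\mid s,y_n)$ therefore gives a valid coupling of $s_n$ and $Z$. Evaluating its covariance yields

$$
\Psi_n\ge\mathbb E\big[(V_{n-1}(s_{n-1})+d_n)\cdot Z\big]
+\frac1{2R}\mathbb E|\tilde G_n^\top(Z-Z')|. \tag{B1}
$$

Suppose now that $Z,Z'$ are independent with a law bounded by $1/q$ times the standard Gaussian measure, and that $\Pi$ is an orthogonal projection of rank $r$. A ball of radius $a$ in $\mathbb R^r$ has Gaussian measure at most $a^r$. Thus $|\Pi(Z-Z')|\le q^{1/r}/2$ has probability at most $1/2$, and

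$$
\mathbb E|\Pi(Z-Z')|\ge q^{1/r}/4. \tag{B2}
$$

This applies to $\nu_s$ with $q=q_n(s)$. Let $\Pi$ project onto the first $r$ left singular vectors of $\tilde G_n(s)$. Taking the supremum over couplings in (B1) gives

$$
\Psi_n\ge\Psi_{n-1}-\sqrt K\|d_n\|+\frac1{8R}\mathbb E_0\big[q_n^{1/r}\sigma_r(\tilde G_n)\big].
$$

Summing over $n$ proves the lemma. ∎

## Appendix C: Proof of the staircase law

### 1. Reduction to finitely many signals

A *finite model* has a parameter $\theta$ taking $K$ values with probabilities $\pi_\theta$, Lipschitz paths $g^\theta:[0,T]\to\mathbb R^p$, and targets $f^\theta\in\mathbb R^p$. Its observations are

$$
y_n=a_n^\theta+w_n,\qquad a_n^\theta=\sqrt\delta\,g^\theta(n\delta).
$$

By *clipping* an estimate we mean projecting it onto the ball of radius $\max_\theta|f^\theta|$. This never increases its distance from $f^\theta$.

**Lemma 3.** *For every $\eta>0$ there is a finite model, with $\theta=\theta(x)$, such that the following holds for all large $N$. Any procedure with root mean square error $e$ in either the original or the finite model has, after clipping, root mean square error at most $e+2\eta$ in the other.*

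*Proof.* Choose a simple function $f$ with $\|f-h_T\|\le\eta$. By strong continuity, for any $\eta'>0$ there is a piecewise linear interpolation $g(t)$ of finitely many simple functions such that $\max_n\|\bar h_n-g(n\delta)\|\le\eta'$ for large $N$. Let $\theta$ label the atoms generated by all these simple functions.

The total variation distance between $N(a,I)$ and $N(a',I)$ is at most $|a-a'|$. The two joint laws of $x$ and the data are therefore within $\eta'\sqrt T$. For clipped estimates, the squared distance from $f$ is bounded independently of $\eta'$. Its two expectations thus differ by at most $\eta^2$ when $\eta'$ is small. Changing the data and changing the target each cost at most $\eta$ in root mean square error. ∎

### 2. Small memory implies small rank

**Proposition 1.** *Let $0\le j<p$ and $\eta>0$. There is $c>0$ such that, whenever a classical filter has $D\le cN^{(j+1)/2}$ states and root mean square error $e$, some rank-$j$ observer has root mean square error at most $e+\eta$. This remains true if $s_0$ is correlated with $x$, provided that $(x,s_0)$ is independent of the noise and the observer is told $s_0$.*

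*Proof.* Since $D\ge1$, a small $c$ forces $N$ to be large. The proof of Lemma 3 is unchanged if $s_0$ is adjoined to $x$, so we may use a finite model and a clipped estimate. We fix $s_0$ and compare errors for each $\theta$ separately. Constants $C$ depend only on the finite model. Put $r=j+1$.

*Response of the expected loss.* Let $V_n^\theta(s)$ be the expected final squared error under $\theta$ when the filter starts from state $s$ at step $n$. These numbers form bounded vectors $V_n(s)\in\mathbb R^K$, to which we apply the notation of Appendix B. With $\ell(a,y)=e^{a\cdot y-|a|^2/2}$, their backward recursion reads

$$
\mathbb E_0[\Delta_n^\theta\,\ell(a_n^\theta,y_n)\mid s_{n-1}]=0. \tag{C1}
$$

For $|a|\le C\sqrt\delta$, Gaussian integration gives

$$
\|\ell(a,y)-1\|\le C\sqrt\delta,\qquad
\|\ell(a,y)-1-a\cdot y\|\le C\delta. \tag{C2}
$$

Put $v_n^2=\mathbb E_0[|\Delta_n|^2\mid s_{n-1}]$. Equations (C1) and (C2) imply $|d_n|\le C\sqrt\delta\,v_n$. Hence

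$$
\|V_n(s_n)\|^2-\|V_{n-1}(s_{n-1})\|^2
\ge\|v_n\|^2-C\sqrt\delta\,\|v_n\|
\ge\tfrac12\|v_n\|^2-C\delta.
$$

Summation and the Cauchy–Schwarz inequality yield

$$
\sum_n\|v_n\|^2\le C,\qquad \sqrt\delta\sum_n\|v_n\|\le C. \tag{C3}
$$

The right side of Lemma 2 is therefore at most $CR$.

Let $G_n=\mathbb E_0[\Delta_ny_n^\top\mid s_{n-1}]$. Then $|G_n|\le v_n$ and $|G_n-\tilde G_n|\le\varepsilon_Rv_n$, where $\varepsilon_R=\|y-\tilde y\|$ tends to zero as $R\to\infty$. For any $\alpha>0$, the states with $q_n<\alpha/D$ have total probability at most $\alpha$. Use (C3) on these states and Lemma 2 on the others to obtain

$$
\sqrt\delta\sum_n\mathbb E_0\,\sigma_r(G_n)
\le C\Big[\sqrt\alpha+\varepsilon_R+R(D/\alpha)^{1/r}N^{-1/2}\Big]. \tag{C4}
$$

The right side is arbitrarily small if we first choose $\alpha$ and $R$, and then $c$.

*Construction of the observer.* Let $P_n(s)$ project onto the first $j$ right singular vectors of $G_n(s)$, so that $|G_n(I-P_n)|=\sigma_r(G_n)$. The observer runs the filter on the inputs

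$$
P_n(s_{n-1})y_n+(I-P_n(s_{n-1}))w_n',
$$

where $w_n'$ is fresh standard normal noise. Under $\theta$, this input has conditional law $N(P_na_n^\theta,I)$. The resulting process has density

$$
\Lambda=\prod_n\ell(P_na_n^\theta,y_n)
$$

relative to $\mathbb P_0$, and successive conditioning gives $\mathbb E_0\Lambda^4\le\exp(6\sum_n|a_n^\theta|^2)\le C$.

Telescoping $V_n^\theta$ and using (C1), we find that the observer's mean square error minus that of the filter is $\mathbb E_0[\Lambda X]$, where

$$
X=\sum_n\mathbb E_0\Big[\Delta_n^\theta\big(\ell(P_na_n^\theta,y_n)-\ell(a_n^\theta,y_n)\big)\Bigm|s_{n-1}\Big].
$$

By (C2),

$$
|X|\le C\sum_n\big(\sqrt\delta\,\sigma_r(G_n)+\delta v_n\big).
$$

Thus $\|X\|\le C$ by (C3), while $\mathbb E_0|X|$ is arbitrarily small by (C3) and (C4). Hölder's inequality gives

$$
|\mathbb E_0[\Lambda X]|\le(\mathbb E_0\Lambda^4)^{1/4}(\mathbb E_0X^2)^{1/4}(\mathbb E_0|X|)^{1/2}.
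$$

This is arbitrarily small, uniformly in the filter, $s_0$, and $\theta$. ∎

### 3. Slow switching suffices

An observer may change its projection at every step, which a filter with $j$ accumulators cannot imitate directly. The next result removes this difficulty. Its proof adapts Krylov's smoothing argument for piecewise constant controls [18].

**Proposition 2.** *In every finite model, $\mathcal R_j(N)$ converges as $N\to\infty$.*

*Proof.* Let $\lambda_n\in\mathbb R^K$ be the vector of log likelihood ratios, relative to $\mathbb P_0$, of what the observer has seen. Its increments under $\mathbb P_0$ have conditional law $\xi(n\delta,\delta,P_n)$, where

$$
\xi^\theta(t,u,P)=\sqrt u\,g^\theta(t)\cdot Pw-\tfrac u2|Pg^\theta(t)|^2,\qquad w\sim N(0,I_p).
$$

With the best final estimate, its error is $\mathbb E_0F(\lambda_N)$, where

$$
F(\lambda)=\min_z\sum_\theta\pi_\theta e^{\lambda^\theta}|z-f^\theta|^2.
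$$

Fix $B$, put $\tau=T/B$, and define

$$
F_B=F,\qquad F_{b-1}(\lambda)=\min_P\mathbb EF_b(\lambda+\xi(b\tau,\tau,P)),
$$

where $P$ ranges over projections of rank $j$. By dynamic programming, $F_0(0)=\mathcal R_j(B)$. Let $S(\lambda)=\sum_\theta e^{\lambda^\theta}$. Since $\mathbb ES(\lambda+\xi)=S(\lambda)$, induction gives

$$
0\le F_b\le CS,\qquad F_b(\lambda+z)\le e^{|z|}F_b(\lambda).
$$

Let $\tilde F_b$ be the convolution of $F_b$ with a fixed smooth probability density supported in the ball of radius $\eta$. Then $e^{-\eta}F_b\le\tilde F_b\le e^\eta F_b$, and the derivatives of $\tilde F_b$ up to order three are bounded by $C_\eta S$. Taylor's formula gives

$$
\mathbb E\tilde F_b(\lambda+\xi(t,u,P))
=\tilde F_b(\lambda)+u\,\mathcal L_{t,P}\tilde F_b(\lambda)+O_\eta(u^{3/2}S(\lambda)), \tag{C5}
$$

where

$$
\mathcal L_{t,P}=\tfrac12\sum_{\theta,\theta'}g^\theta(t)\cdot Pg^{\theta'}(t)\,\partial_\theta\partial_{\theta'}
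-\tfrac12\sum_\theta|Pg^\theta(t)|^2\partial_\theta.
$$

Because the law of $\xi$ does not depend on $\lambda$, the inequality $F_{b-1}(\lambda)\le\mathbb EF_b(\lambda+\xi)$ survives convolution. Consequently,

$$
\tau\mathcal L_{b\tau,P}\tilde F_b\ge\tilde F_{b-1}-\tilde F_b-C_\eta\tau^{3/2}S
\qquad\text{for every }P. \tag{C6}
$$

Now take any observer with $N\ge B^2$ steps. Let $I_b=\{n:(b-1)\tau<n\delta\le b\tau\}$, and let $\lambda_{(b)}$ be the value of $\lambda_n$ at the end of this block, with $\lambda_{(0)}=0$. We have $\|S(\lambda_n)\|\le C$ and $\|\lambda_{n-1}-\lambda_{(b-1)}\|\le C\sqrt\tau$ for $n\in I_b$.

Apply (C5) at each step of the block. In the generator terms, replace $\lambda_{n-1}$, $n\delta$, and the weight $\delta$ by $\lambda_{(b-1)}$, $b\tau$, and $\tau/|I_b|$. The derivative bounds, the convexity of $S$, and $\delta=O(\tau^2)$ give

$$
\mathbb E_0\big[\tilde F_b(\lambda_{(b)})-\tilde F_b(\lambda_{(b-1)})\big]
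=\frac\tau{|I_b|}\sum_{n\in I_b}\mathbb E_0\,\mathcal L_{b\tau,P_n}\tilde F_b(\lambda_{(b-1)})+O_\eta(\tau^{3/2}).
$$

Insert (C6), sum over $b$, and minimize over observers. The result is

$$
e^\eta\mathcal R_j(N)\ge e^{-\eta}\mathcal R_j(B)-C_\eta B^{-1/2}.
$$

Letting $N\to\infty$, then $B\to\infty$, and finally $\eta\to0$ shows that the lower limit is at least the upper limit. ∎

Lemma 3 transfers this convergence to the original model. The value of $\mathcal R_0$ is immediate. Rounding the lags in (3) to multiples of $\delta$ and using (2) shows that $\mathcal R_p=\mathcal B(T)$. This proves part (i) of Theorem 2. Proposition 1 now gives the lower bound in part (ii) for $j<p$, and for $j=p$ that bound is the Bayesian one.

### 4. Realizing an observer with $j$ accumulators

We prove the upper bound in part (ii). The case $j=0$ is trivial, and by Lemma 3 we may use a finite model. Take the optimal deterministic $B$-step observer from Proposition 2, whose estimates are bounded. Write its projections as $Q_bQ_b^\top$, where $Q_b$ has $j$ orthonormal columns.

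For $N\ge B^2$, consider the block sum

$$
u_b=|I_b|^{-1/2}\sum_{n\in I_b}Q_b^\top y_n.
$$

Given $\theta$ and the earlier blocks, it is normal with covariance $I_j$ and mean $\sqrt\tau\,Q_b^\top g^\theta(b\tau)+O(B^{-3/2})$. Its law is thus within $O(B^{-3/2})$ in total variation of the observer's $b$th input.

Choose a cubic grid in $\mathbb R^j$ so fine that replacing an $N(a,I_j)$ vector by a uniform point of its cell changes its law by at most $B^{-2}$, for every $a$. Compute $u_b$ using $j$ classical accumulators with $L=\lceil\kappa\sqrt N\rceil$. By Lemma 1, choosing $A$ and then $\kappa$ large makes the reading fall in the same cell as $u_b$ with probability at least $1-B^{-2}$. These choices are independent of $N$.

The filter stores the label of that cell and resets the accumulators. It supplies the observer with the corner of the cell plus an independent uniform offset $\zeta_b$. Coupling block by block shows that the resulting error is at most $\mathcal R_j(B)+O(B^{-1/2})$.

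Fix $\zeta_1,\dots,\zeta_B$ at values for which the error is no greater than its average. Then only the accumulators and $B$ labels from a fixed finite set need be stored, which takes at most $C_BN^{j/2}$ states. Taking $B$ large proves the bound. ∎

### 5. Strictness of the steps and long times

We return to the original model. For almost every $x$, the Cameron–Martin theorem makes the law of $Y_{[0,T]}$ equivalent to Wiener measure. The posterior is therefore almost surely equivalent to $\mu$. If $\operatorname{Cov}_\mu(h)$ is nonsingular, it follows that

$$
\beta:=\mathbb E\,\sigma_p\big(\operatorname{Cov}(h_T\mid Y_{[0,T]})\big)>0.
$$

Choose $\tau\in(0,T]$ such that $\|h\|\,\|U^uh-h\|\le\beta/2$ for $0\le u\le\tau$. Put $k=\lfloor\tau/\delta\rfloor$, so that $k\delta\ge\tau/2$ for large $N$.

Consider a rank-$j$ observer with $j<p$. Let $\mathcal S$ be its final information, and assume without loss that $\hat h=\mathbb E[h_T\mid\mathcal S]$. Before each step, choose a unit vector $e_n$ orthogonal to the range of $P_n$. An observer of rank $j+1$ can make the same choices and also record $e_n\cdot y_n$. It can therefore form

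$$
X=\sqrt\delta\sum_{n>N-k}(e_n\cdot y_n)e_n.
$$

The coordinates of the noise in predictable orthonormal frames are independent standard normal variables. Hence the variables $e_n\cdot w_n$ are jointly independent of $(x,\mathcal S)$. It follows that $\|X\|\le\tau\|h\|+\sqrt\tau$, and that the noise term in $X$ is orthogonal to $h_T-\hat h$. Moreover,

$$
\mathbb E\big[(e_n\cdot(h_T-\hat h))(e_n\cdot h_T)\big]
=\mathbb E\big(e_n\cdot(h_T-\hat h)\big)^2\ge\beta,
$$

since $e_n$ and $\hat h$ are determined by $Y$ and independent randomness. Replacing $h_T$ by $\bar h_n$ in the second factor on the left changes this expectation by at most $\beta/2$. Thus

$$
\mathbb E[(h_T-\hat h)\cdot X]\ge\tau\beta/4.
$$

Adding the best multiple of $X$ to $\hat h$ lowers the mean square error by at least

$$
c_0=\frac{(\tau\beta/4)^2}{(\tau\|h\|+\sqrt\tau)^2}.
$$

Therefore $\mathcal R_{j+1}\le\mathcal R_j-c_0$, which completes the proof of Theorem 2. ∎

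*Proof of the Corollary.* Apply Proposition 1 with $j=p-1$ to the last $N$ steps, using stationarity and the initial state $s_{n-N}$. If the filter has root mean square error $e$, the resulting observer has root mean square error at most $e+\eta$. The preceding argument applies to this observer, with $\beta$ equal to the infimum in (6). The improved estimate cannot beat the Bayesian one, so

$$
(e+\eta)^2\ge\mathcal B(n\delta)+c_0.
$$

Since $\mathcal B\le\|h\|^2$, a small $\eta$ independent of $n$ gives $e^2\ge\mathcal B(n\delta)+c_0/2$. ∎

## Appendix D: Rates for harmonic oscillators

*Proof of Theorem 3.* Constants depend only on $p$ and $T$. Since $\delta|J|\le1$, the singular values of $O_n$ lie in $[1/2,1]$. The posterior covariance and mean are

$$
\Gamma=\Big(I+\delta\sum_nO_n^\top O_n\Big)^{-1},\qquad
m=\sum_nC_ny_n,\qquad C_n=\sqrt\delta\,\Gamma O_n^\top.
$$

The singular values of $C_n$ lie between $c_1N^{-1/2}$ and $c_2N^{-1/2}$, with $c_1>0$. The vector $m$ is centered Gaussian with covariance $I-\Gamma$, whose eigenvalues lie in $[c,1]$. The excess error of any filter is $\|\hat h-m\|^2$.

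*Upper bounds.* Accumulate the coordinates of $m$ using Lemma 1, with $L=\lfloor D^{1/p}\rfloor$ and $A^2=32\log D$. The last term of (4) has mean square $O(D^{-2})$. This gives both upper bounds, where the constant classical bound comes from the estimate $\hat h=0$.

*Quantum lower bound.* Holevo's theorem [19] states that the outcome of a measurement in dimension $D$ has mutual information at most $\log D$ with the data used to prepare the state. The differential entropy of $m-\hat h$ is therefore at least that of $m$ minus $\log D$. Since isotropic Gaussians maximize entropy at a given second moment,

$$
\|\hat h-m\|^2\ge p\det(I-\Gamma)^{1/p}D^{-2/p}.
$$

*Classical lower bound.* The density of the data relative to $\mathbb P_0$ is

$$
\sqrt{\det\Gamma}\,\exp(m\cdot\Gamma^{-1}m/2)\ge(1+T)^{-p/2}.
$$

Put $\epsilon^2=\mathbb E_0|\hat h-m|^2$. It suffices to prove that $D\ge c(\sqrt N/\epsilon)^p$ whenever $\epsilon$ is below a small constant.

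Use Appendix B with $V_n(s)=\mathbb E_0[\hat h\mid s_n=s]$, so that $K=p$, $d_n=0$, and $\Psi_N\le C$. Set

$$
e_n(s)^2=\mathbb E_0\big[|\Delta_n-C_ny_n|^2\bigm|s_{n-1}=s\big].
$$

Orthogonality of martingale differences gives $\sum_n\mathbb E_0e_n^2\le\epsilon^2$. Call $s$ *good* at step $n$ if $e_n(s)^2\le6\epsilon^2/N$.

Fix $R$ such that $\mathbb P_0(|y|>R)\le1/4$ and $\mathbb E_0[y\tilde y^\top]$, a multiple of the identity, is at least $I/2$. For small $\epsilon$, every good state satisfies

$$
\sigma_p(\tilde G_n(s))\ge\sigma:=c_1N^{-1/2}/4.
$$

Partition $\mathbb R^p$ into cubes of diameter $\sigma/(4R)$, and group the good states by the cube containing $V_{n-1}(s)$. Let $q_{n,i}$ be the probabilities of these groups.

Before applying (B1), modify the coupling so that $s_{n-1}$ and $Z$ are independent within each group. Conditional on a group, this lowers $\mathbb E[V_{n-1}\cdot Z]$ by at most $\frac\sigma{4R}\mathbb E|Z-Z'|$. The last term of (B1) then contributes at least $\frac\sigma{2R}\mathbb E|Z-Z'|$. The other states contribute nonnegatively. Applying (B2) to the groups and summing over $n$, we obtain

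$$
\sum_n\sum_iq_{n,i}^{1+1/p}\le C\sqrt N.
$$

Hence some step $n$ satisfies both

$$
\mathbb E_0e_n^2\le3\epsilon^2/N,\qquad
\sum_iq_{n,i}^{1+1/p}\le3C/\sqrt N.
$$

At this step the good states have total probability at least $1/2$. By Hölder's inequality, they occupy at least $cN^{p/2}$ cubes.

From a good state $s$, with probability at least $1/2$ we have both $|y_n|\le R$ and

$$
|V_n(s_n)-V_{n-1}(s)-C_ny_n|\le5\epsilon N^{-1/2}.
$$

The vector $C_ny_n$ gives any ball of this radius probability at most $C\epsilon^p$. Therefore $V_n$ takes at least $c\epsilon^{-p}$ distinct values within distance $CN^{-1/2}$ of $V_{n-1}(s)$. Each value lies within that distance of only a bounded number of cubes. Since $V_n$ takes at most $D$ values, $D\ge c\epsilon^{-p}N^{p/2}$. ∎

## References

[1] K. Law, A. Stuart, and K. Zygalakis, *Data Assimilation: A Mathematical Introduction* (Springer, 2015).

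[2] D. Giannakis, Quantum mechanics and data assimilation, Phys. Rev. E **100**, 032207 (2019); arXiv:1903.00612.

[3] D. C. Freeman, D. Giannakis, B. Mintz, A. Ourmazd, and J. Slawinska, Data assimilation in operator algebras, Proc. Natl. Acad. Sci. USA **120** (2023); arXiv:2206.13659.

[4] D. Giannakis and M. Montgomery, Koopman and transfer operator techniques from the perspective of quantum theory, arXiv:2603.20102.

[5] H.-Y. Wang, Relieving the post-selection problem by quantum singular value transformation, arXiv:2504.00108.

[6] E. F. Galvão and L. Hardy, Substituting a qubit for an arbitrarily large number of classical bits, Phys. Rev. Lett. **90**, 087902 (2003).

[7] S. Aaronson and A. Drucker, Advice coins for classical and quantum computation, in *Proc. ICALP* (2011).

[8] M. E. Hellman and T. M. Cover, Learning with finite memory, Ann. Math. Statist. **41**, 765 (1970).

[9] M. Braverman, S. Garg, and D. P. Woodruff, The coin problem with applications to data streams, in *Proc. FOCS* (2020).

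[10] M. Braverman, S. Garg, and O. Zamir, Tight space complexity of the coin problem, in *Proc. FOCS* (2021).

[11] T. J. Elliott and M. Gu, Superior memory efficiency of quantum devices for the simulation of continuous-time stochastic processes, npj Quantum Inf. **4**, 18 (2018).

[12] J. Lumbreras, H. Ma, J. Thompson, and M. Gu, An irreducible quantum advantage in aligning world models with reality, arXiv:2608.19779.

[13] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography, in *Proc. STOC* (2007).

[14] G. H. Low, Multivariate quantum signal processing, arXiv:2610.01125.

[15] V. Bužek, R. Derka, and S. Massar, Optimal quantum clocks, Phys. Rev. Lett. **82**, 2207 (1999).

[16] B. De Meyer, Price dynamics on a stock market with asymmetric information, Games Econ. Behav. **69**, 42 (2010).

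[17] J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann, and S. Källblad, Martingale Benamou–Brenier: A probabilistic perspective, Ann. Probab. **48**, 2258 (2020).

[18] N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, Electron. J. Probab. **4**, no. 2 (1999).

[19] A. S. Holevo, Bounds for the quantity of information transmitted by a quantum communication channel, Probl. Inf. Transm. **9**, 177 (1973).
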